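\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CJ}{\mathcal{J}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spec}{\mathrm{Spec}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\hs}[1]{|\!|\!|#1|\!|\!|}

\title[Second-order enclosures and transport]{Second-order enclosures,
absolutely continuous spectrum and ballistic transport}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Each conjugate pair in a second order spectrum of a self-adjoint
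operator $M$ determines an interval which meets the spectrum of $M$.
We study the total length of these intervals. For every bounded ergodic
operator of finite range on $\Z^d$, truncated to cubes of side $n$, this
length divided by $n^{d-1}\log n$ converges in mean to
$2\sum_i\CT(|V_i|)$, where $V_i$ are the asymptotic velocities and $\CT$
is the trace per unit volume. The formula also holds locally in energy.
For bounded ergodic Schr\"odinger operators on $\Z$, the limit is
$2/\pi$ times Lebesgue measure on the essential support of the
absolutely continuous spectrum. For an arbitrary bounded $M$, we show
that the least asymptotic total length, over all finite rank projections
converging strongly to the identity, is half the integral of the
absolutely continuous multiplicity.
\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a bounded self-adjoint operator on a separable Hilbert space
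$\CH$, and let $\Pi_n$ be the orthogonal projections onto finite
dimensional trial spaces $\CL_n$. The eigenvalues of
$M_n:=\Pi_nM|\CL_n$ may accumulate at points outside $\spec M$. The
second-order projection method of Davies \cite{dav}, Shargorodsky
\cite{sh1} and Levitin and Shargorodsky \cite{lesh} avoids this by
working with the matrix polynomial
\[
   P_n(z):=\Pi_n(z-M)^2|\CL_n .
\]
The zeros of $\det P_n$ form the second order spectrum, $\spec P_n$.
Each of them provides an \emph{enclosure}: the interval
\begin{equation} \label{encl}
   [\Re z-|\Im z|,\ \Re z+|\Im z|]
\end{equation}
contains a point of $\spec M$. The value of the method depends on how
short these intervals are.

Near isolated eigenvalues of finite multiplicity this is well
understood. Boulton \cite{bou1,bou2} proved convergence and estimated
its speed. Multiplicities and optimal rates were found later, see
\cite{bost}, \cite{str} and \cite{boho}. The last section of \cite{bou2}
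asks what the method does at the essential spectrum. Shargorodsky
\cite{sh2} showed that suitably constructed trial spaces can miss part
of this set, and observed that the computed examples behave much better.
As far as we know, no asymptotic formula for the size of the enclosures
at the essential spectrum has been found for a general class of
operators.

Here we find such a formula. Let $W_n$ be the sum of the lengths of the
intervals \eqref{encl}, one for each conjugate pair. Our main result is
the following: \emph{if $M$ is a bounded ergodic operator of finite
range on $\Z^d$, and $\CL_n$ consists of the functions supported in a
cube of side $n$, then}
\begin{equation} \label{law}
   \frac{W_n}{n^{d-1}\log n}\longrightarrow 2\sum_{i=1}^d\CT(|V_i|)
   \qquad \textit{in mean}.
\end{equation}
Here $V_i$ is the asymptotic velocity of the evolution $e^{-itM}$ in the
$i$th direction and $\CT$ is the trace per unit volume. Nothing is
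assumed about the spectral type, mixing or the regularity of the density
of states. The leading term in the error bounds of the method is thus a
transport coefficient, and it is present exactly when there is ballistic
motion. For Schr\"odinger operators on $\Z$, the local form of
\eqref{law} recovers the absolutely continuous spectrum.

A connection with absolute continuity persists with no structure at all:
\emph{for any bounded $M$ and any $\Pi_n\to I$ strongly, $\liminf W_n$
is at least half the integral of the absolutely continuous multiplicity,
and this bound is attained}.

\medskip

The scale $n^{d-1}\log n$ is familiar from Widom's formula for
truncations of operators with discontinuous symbols, see \cite{sob}. A
general ergodic operator has no symbol, and our argument is of a
different kind. We express $W_n$ through the solutions of $Mu=xu$ in the
cube, and show that a logarithm is contributed by those solutions which
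carry a current. The main difficulty is to prove that the remaining ones
do not contribute, however slowly the sub-ballistic part of the motion
dies out. For this we extend to half-spaces in $\Z^d$ an argument from
the one-dimensional theory of Kotani \cite{kot}, Simon \cite{si1} and
Kotani and Simon \cite{kosi}. The second result uses the positive
commutator method \cite{put}. Its closest predecessor is Voiculescu's
formula \cite{voi} for trace norm commutators with finite rank positive
contractions, where the constant is $1/\pi$ in place of our $1/2$.

The theorems are stated in Section~2 and illustrated in Section~3.
Section~4 relates the length of the enclosures to a determinant on the
real line. The proofs occupy Sections~5 and~6. Section~7 returns to the
approximation of the essential spectrum and lists some open questions.

\section{Length of the enclosures: general results}

Put $N=\dim\CL_n$ and $B_n:=(I-\Pi_n)M|\CL_n$, so that
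\[
   P_n(z)=(z-M_n)^2+B_n^\ast B_n .
\]
Since $\det P_n\geq0$ on $\R$, we can write
$\det P_n(z)=\prod_{j=1}^N(z-z_j)(z-\overline{z_j})$ with
$\Im z_j\geq0$. For a continuous function $f$ on $\R$, let
\[
   W_n(f):=\sum_{j=1}^N 2\,(\Im z_j)\, f(\Re z_j),\qquad W_n:=W_n(1).
\]
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and
Hilbert--Schmidt norms, $s_+=\max\{s,0\}$, and $|E|$ for the Lebesgue
measure of $E\subset\R$.

Let $(\theta^y)_{y\in\Z^d}$ be an ergodic measure preserving action on a
probability space $\Omega$, with expectation $\EE$. Let
$\CH=\ell^2(\Z^d;\C^q)$ and let $\iota_y:\C^q\to\CH$ be the embedding at
the site $y$. A uniformly bounded measurable family $A=(A_\omega)$ of
operators on $\CH$ is \emph{covariant} if its $q\times q$ matrix entries
satisfy
\begin{equation} \label{cov}
   A_\omega(y+w,y'+w)=A_{\theta^w\omega}(y,y')
\end{equation}
for all $w\in\Z^d$. Its trace per unit volume is
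$\CT(A):=\EE\,\tr A(0,0)$. An \emph{ergodic operator of finite range} is
a self-adjoint covariant family $M$ such that, for some integer
$R\geq1$, $M(y,y')=0$ whenever $|y-y'|_\infty>R$. We usually omit
$\omega$.

Let $X_i$ be multiplication by the $i$th coordinate. Then $i[M,X_i]$ is
bounded and covariant. Conjugation by $e^{isM}$ is unitary for the inner
product $\CT(A^\ast A')$. By the mean ergodic theorem, the averages
\[
   V_i^t:=\frac1t\int_0^te^{isM}\,i[M,X_i]\,e^{-isM}\ud s
\]
converge in the corresponding norm as $t\to\pm\infty$. Their limit $V_i$
is the \emph{asymptotic velocity}. It is bounded, self-adjoint and
covariant, and it commutes with $M$. Hence
\[
   \Phi(f):=\sum_{i=1}^d\CT\big(|V_i|\,f(M)\big)
\]
defines a finite positive measure on $\R$.

\begin{theorem} \label{t1}
Let $M$ be an ergodic operator of finite range on $\Z^d$, $d\geq1$. Let
$\CL_n=\ell^2(\Lambda_n;\C^q)$, where $\Lambda_n$ is any fixed translate
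of $\{1,\ldots,n\}^d$. For every continuous $f$,
\[
   \lim_{n\to\infty}\EE\left|\frac{W_n(f)}{n^{d-1}\log n}
   -2\Phi(f)\right|=0 .
\]
\end{theorem}

Consider in particular the Schr\"odinger operator
\begin{equation} \label{schr}
   (Mu)(y)=u(y+1)+u(y-1)+v(\theta^y\omega)u(y),\qquad y\in\Z,
\end{equation}
where $v:\Omega\to\R$ is bounded and measurable. Let $\gamma$ be its
Lyapunov exponent. By the theorem of Ishii, Pastur and Kotani
\cite{kot,si1}, the set
$\Sigma_{\mathrm{ac}}:=\{x\in\R:\gamma(x)=0\}$ is almost surely an
essential support of the absolutely continuous spectrum.

\begin{theorem} \label{t2}
Let $M$ be given by \eqref{schr} and let $\CL_n$ be as in
Theorem~\ref{t1}. For every continuous $f$,
\[
   \lim_{n\to\infty}\EE\left|\frac{W_n(f)}{\log n}
   -\frac2\pi\int_{\Sigma_{\mathrm{ac}}}f(x)\ud x\right|=0 .
\]
\end{theorem}

Trial spaces adapted to $M$ can remove the logarithm. The next theorem
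determines how much can be gained. Let $\nu(x)\in\{0,1,\ldots,\infty\}$
be the multiplicity function of the absolutely continuous part of $M$.

\begin{theorem} \label{t3}
Let $M$ be any bounded self-adjoint operator on a separable Hilbert
space. If the finite rank projections $\Pi_n$ converge strongly to $I$,
then
\[
   \liminf_{n\to\infty}W_n\geq\frac12\int_\R\nu(x)\ud x .
\]
There is such a sequence, not necessarily increasing, for which $W_n$
converges to the right side. In particular, $W_n\to0$ can be achieved if
and only if the spectrum of $M$ is purely singular.
\end{theorem}

\section{Length of the enclosures: examples}

\subsection{Multiplication operators}
Let $M$ be multiplication by a real trigonometric polynomial $s$ on
$L^2((-\pi,\pi)^d)$, and let $\CL_n$ be spanned by the exponentials with
frequencies in $\Lambda_n$. In the Fourier basis $M$ has finite range,
and $\Omega$ is a point. The operator $i[M,X_i]$ commutes with $M$, and
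$|V_i|$ is multiplication by $|\partial_is|$. Therefore
\[
   \frac{W_n(f)}{n^{d-1}\log n}\to\frac{2}{(2\pi)^d}
   \int_{(-\pi,\pi)^d} f(s(k))\sum_{i=1}^d|\partial_is(k)|\ud k .
\]
For the discrete Laplacian this gives
$W_n\sim(8d/\pi)\,n^{d-1}\log n$. The mean length of an enclosure is
then asymptotic to $(8d/\pi)\,n^{-1}\log n$.

\subsection{The almost Mathieu operator}
Let $M^{(\lambda)}$ be \eqref{schr} with potential
$2\lambda\cos2\pi(\omega+y\alpha)$, where $\lambda>0$ and $\alpha$ is
irrational. On the spectrum $\gamma=(\log\lambda)_+$, see \cite{boji},
and the spectrum has measure $4|1-\lambda|$, see \cite{las,jikr,avkr}.
Off the spectrum $\gamma>0$. Theorem~\ref{t2} yields
\[
   \frac{W_n}{\log n}\to\frac8\pi\,(1-\lambda)_+\qquad\text{in mean}.
\]
For $\lambda<1$, the operators $M^{(\lambda)}$ and
$\lambda M^{(1/\lambda)}$ have the same spectrum and the same limiting
distribution of Galerkin eigenvalues, \cite{avsi}. The above limit is
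positive for the first and zero for the second.

\subsection{Point spectrum}
Let $M$ be as in Theorem~\ref{t1} and suppose that its spectrum in an
interval $I_0$ is almost surely pure point. Eigenvectors have zero
asymptotic velocity, cf.\ \cite{si2}. Indeed, $V_i^{t_k}\to V_i$ strongly
for almost every $\omega$ along some sequence $t_k\to\infty$. As in
Lemma~\ref{l5}\,a) below, a unit eigenvector $\psi$ then satisfies
$\langle g(V_i)\psi,\psi\rangle=\lim\langle g(X_i/t_k)\psi,\psi\rangle
=g(0)$ for all bounded continuous $g$. Thus $V_i\psi=0$, and
$\EE|W_n(f)|=o(n^{d-1}\log n)$ for $f$ supported in $I_0$.

\section{The determinant on the real line}

In this section $H$ is a Hermitian operator on a space of dimension $N$,
$B$ is any linear map from that space to a Hilbert space, and
$P(z)=(z-H)^2+B^\ast B$. We list the zeros of $\det P$ as
$\alpha_j\pm i\beta_j$, where $\beta_j\geq0$ and $j=1,\ldots,N$.

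We use the following classical fact \cite[Chapter~12]{glr}. A monic
quadratic matrix polynomial which is positive definite on $\R$ has the
form $(z-A^\ast)(z-A)$, with $\spec A$ in the open upper half-plane. The
relevance of such factorizations to second order spectra was pointed out
in \cite{bou2}. The manipulation of the Riccati equation below is
standard in control theory.

\begin{lemma} \label{l4}
\begin{itemize}
\item[a)] We have $|\alpha_j|\leq\|H\|$ and $\sum\beta_j^2\leq\|B\|_2^2$.
For $h\in C^2(\R)$,
\[
  \Big|\sum_j h(\alpha_j)-\tr h(H)\Big|\leq\tfrac12\|h''\|_\infty\|B\|_2^2 .
\]
\item[b)] $\|B\|_1\leq\sum\beta_j\leq\sqrt N\,\|B\|_2$.
\item[c)] For $f\in C_c^\infty(\R)$ there is $c_f$, depending only on
$f$, such that
\[
  \Big|\frac1\pi\int f(x)\log\det\big(I+B(x-H)^{-2}B^\ast\big)\ud x
  -\sum_j2\beta_jf(\alpha_j)\Big|\leq c_f\|B\|_2^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
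Suppose first that $B^\ast B$ is invertible, and factorize $P$ as above.
Comparing coefficients gives $A=H+iY$, where $Y=Y^\ast$ and
\begin{equation} \label{ric}
   Y^2+i[H,Y]=B^\ast B .
\end{equation}
Taking traces, $\|Y\|_2=\|B\|_2$. For $u_t=e^{itA}u$, \eqref{ric} gives
\[
  \frac{\mathrm d}{\mathrm dt}\langle Yu_t,u_t\rangle
  =-\|Yu_t\|^2-\|Bu_t\|^2 .
\]
Since $u_t\to0$ as $t\to+\infty$, we get $Y\geq0$. For general $B$,
apply this to $B^\ast B+\varepsilon$ and take a limit point of the
bounded family of matrices $Y$ as $\varepsilon\to0$. We obtain $Y\geq0$
satisfying \eqref{ric}, such that $A=H+iY$ has eigenvalues
$\alpha_j+i\beta_j$.

Take an orthonormal basis $(u_j)$ in which $A$ is triangular. Then
$\alpha_j=\langle Hu_j,u_j\rangle$ and $\beta_j=\langle Yu_j,u_j\rangle$,
while corresponding off-diagonal entries of $H$ and $Y$ have equal
moduli. Hence
\[
   \sum_j\beta_j^2+\sum_j\|(H-\alpha_j)u_j\|^2=\|Y\|_2^2=\|B\|_2^2 .
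\]
By Taylor's formula and the spectral theorem,
\[
  |\langle h(H)u_j,u_j\rangle-h(\alpha_j)|
  \leq\tfrac12\|h''\|_\infty\|(H-\alpha_j)u_j\|^2 .
\]
This proves a) and the second inequality in b). If $(w_j)$ is an
orthonormal eigenbasis of $Y$, then \eqref{ric} gives
$\|Bw_j\|=\|Yw_j\|$. Thus
$\|B\|_1\leq\sum\|Bw_j\|=\tr Y=\sum\beta_j$.

The determinant in c) equals $\det P(x)/\det(x-H)^2$. Put
$h(s)=\int f(x)\log(x-s)^2\ud x$. This is a smooth function with bounded
second derivative, and the integral in c) equals
\[
  \sum_j\int f(\alpha_j+s)\log\Big(1+\frac{\beta_j^2}{s^2}\Big)\ud s
  +\sum_jh(\alpha_j)-\tr h(H).
\]
As $\int\log(1+\beta^2/s^2)\ud s=2\pi\beta$, the $j$th integral differs
from $2\pi\beta_jf(\alpha_j)$ by at most
\[
  \beta_j^2\int\frac{|f(\alpha_j+s)+f(\alpha_j-s)-2f(\alpha_j)|}{2s^2}
  \ud s\leq c\,(\|f\|_\infty+\|f''\|_\infty)\,\beta_j^2 .
\]
Now c) follows from a).
\end{proof}

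\section{Proof of Theorems~\ref{t1} and \ref{t2}}

Throughout this section $M$ is an ergodic operator of range $R$, and
$z=x+i\eta$ with $\eta>0$. We regard $M$ also as an operator on
$L^2(\Omega;\CH)$. We shall use the unitary operator
\[
   U=U(z):=(M-\overline z)(M-z)^{-1}=I+2i\eta(M-z)^{-1}.
\]
For $e=\pm e_i$, where $e_i$ are the coordinate vectors, put
$X_e=\pm X_i$ and $V_e=\pm V_i$. Then
$\Phi(f)=\sum_e\CT((V_e)_+f(M))$, the sum having $2d$ terms.

Let $\partial_n$ be the set of sites outside $\Lambda_n$ at
$\ell^\infty$ distance at most $R$ from it. The operator $B_n$ maps into
$\ell^2(\partial_n;\C^q)$, whose dimension is $r_n=O(n^{d-1})$. Hence
$\|B_n\|_2^2=O(n^{d-1})$. On this space, for $x\notin\spec M_n$, let
\[
   Q_n(x):=B_n(x-M_n)^{-2}B_n^\ast,\qquad
   D_n(x):=\log\det(I+Q_n(x)).
\]
Let $N_n(x,K)$ be the number of eigenvalues of $Q_n(x)$ greater than
$K$. By Lemma~\ref{l4}\,c), uniformly in $\omega$,
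\begin{equation} \label{red}
   W_n(f)=\frac1\pi\int fD_n\ud x+O(n^{d-1}),\qquad f\in C_c^\infty(\R).
\end{equation}
If $(M-\zeta)u$ vanishes on $\Lambda_n$ and $\zeta\notin\spec M_n$, then
\begin{equation} \label{poi}
   \Pi_nu=-(M_n-\zeta)^{-1}B_n^\ast\one_{\partial_n}u .
\end{equation}
So $Q_n(x)$ expresses the mass of a solution inside the cube in terms of
its boundary values.

The velocity enters the argument through the following lemma.

\begin{lemma} \label{l5}
Fix $e$ and write $X=X_e$, $V=V_e$. Let $g$ be real, bounded and
continuous, and let $0\leq f\in C_c(\R)$. The following hold as
$\eta\to0$.
\begin{itemize}
\item[a)] For each $t\in\R$,
$e^{itM/\eta}g(\eta X)e^{-itM/\eta}\to g(tV)$ strongly on
$L^2(\Omega;\CH)$.
\item[b)] In $L^1(\Omega)$,
\[
 \frac\eta\pi\int f(x)\|g(\eta X)(M-z)^{-1}\iota_0\|_2^2\ud x\to
 2\int_0^\infty\! e^{-2t}\,\tr\big[\iota_0^\ast g(tV)^2f(M)\iota_0\big]\ud t .
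\]
\item[c)] $\displaystyle 4\eta^2\int\EE\|X_+^{1/2}(M-z)^{-1}\iota_0\|_2^2
\ud x\to2\pi\CT(V_+)$.
\end{itemize}
\end{lemma}

\begin{proof}
The averages $V^t$ are uniformly bounded and
$\EE\|(V^t-V)\iota_y\|_2^2\to0$ for every $y$. Hence $V^t\to V$ strongly
on $L^2(\Omega;\CH)$. On the domain of $X$,
\begin{equation} \label{heis}
   e^{itM/\eta}\,\eta X\,e^{-itM/\eta}=\eta X+tV^{t/\eta}\to tV .
\end{equation}
This domain is a core for the bounded operator $tV$. So we have strong
resolvent convergence, which gives a).

Next,
\begin{equation} \label{lap}
   (M-z)^{-1}=\frac i\eta\int_0^\infty e^{itx/\eta}e^{-t}e^{-itM/\eta}\ud t .
\end{equation}
By Plancherel's theorem, for bounded $C$ and $u\in\CH$,
\begin{equation} \label{pla}
  \frac\eta\pi\int\|C(M-z)^{-1}u\|^2\ud x
  =2\int_0^\infty e^{-2t}\|Ce^{-itM/\eta}u\|^2\ud t .
\end{equation}
Let $h=\sqrt f$. The spectral theorem and the uniform continuity of $h$
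show that
$\eta\int\|(h(x)-h(M))(M-z)^{-1}\iota_0\|_2^2\ud x\to0$ uniformly in
$\omega$. In b) we may therefore drop $f(x)$ and replace $\iota_0$ by
$h(M)\iota_0$. Then b) follows from \eqref{pla} and a).

By monotone convergence \eqref{pla} also holds for $C=X_+^{1/2}$. The
left side of c) is thus
\[
  8\pi\int_0^\infty e^{-2t}\,\EE\|(\eta X)_+^{1/2}e^{-itM/\eta}\iota_0\|_2^2\ud t .
\]
Since $X\iota_0=0$, \eqref{heis} gives
$\|\eta Xe^{-itM/\eta}\iota_0\|_2\leq ct$. This second moment bound
allows us to apply a) to truncations of $s_+$. The expectation
converges to $t\,\CT(V_+)$ and is $O(t)$, and c) follows.
\end{proof}

\subsection{The lower bound}

\begin{lemma} \label{l6}
For $0\leq f\in C_c^\infty(\R)$,
\[
  \lim_{n\to\infty}\EE\Big(2\pi\Phi(f)
  -\frac1{n^{d-1}\log n}\int fD_n\ud x\Big)_+=0 .
\]
\end{lemma}

\begin{proof}
Take $\eta=(\log n)/n$ and $K=n/(\log n)^2$. Put
\[
  T=\Pi_nU^\ast(I-\Pi_n),\qquad
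  Z=-2i\eta\one_{\partial_n}(M-\overline z)^{-1}(I-\Pi_n).
\]
By \eqref{poi}, $T=G_nZ$, where $G_n=-(M_n-\overline z)^{-1}B_n^\ast$.
Note that $G_n^\ast G_n\leq Q_n(x)$. Hence the spectral projection $p$
of $G_nG_n^\ast$ for $(K,\infty)$ has rank at most $N_n(x,K)$. As
$\|T\|\leq1$,
\[
  \|T\|_2^2=\|pT\|_2^2+\|(I-p)G_nZ\|_2^2\leq N_n(x,K)+K\|Z\|_2^2 .
\]
Moreover $K\int\|Z\|_2^2\ud x\leq4\pi K\eta\,r_n=o(n^{d-1})$. Since
$D_n\geq N_n(\cdot,K)\log K$ and $\log K\sim\log n$, it is enough to
bound from below
\begin{equation} \label{flux}
  \frac1{n^{d-1}}\int f\|T\|_2^2\ud x=\frac{4\pi\eta}{n^{d-1}}
  \sum_{y\in\Lambda_n}\frac\eta\pi\int f\,
  \|(I-\Pi_n)(M-z)^{-1}\iota_y\|_2^2\ud x .
\end{equation}

Fix $\varepsilon>0$ and a positive integer $l$. The $e$-depth of
$y\in\Lambda_n$ is the least $k\geq1$ such that $y+ke\notin\Lambda_n$.
For $1\leq j\leq l$, let $\Lambda_{e,j}$ consist of the sites whose
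$e$-depth lies in $((j-1)\varepsilon/\eta,\,j\varepsilon/\eta]$ and whose
other depths exceed $l\varepsilon/\eta$. These are disjoint boxes. As
$\eta\to0$ and $n\eta\to\infty$, all their sides tend to infinity and
each has $(1+o(1))\,\varepsilon n^{d-1}/\eta$ sites.

Choose continuous $g_j:\R\to[0,1]$, equal to $0$ on
$(-\infty,j\varepsilon]$ and to $1$ on $[(j+1)\varepsilon,\infty)$. For
$y\in\Lambda_{e,j}$ we have $g_j(\eta(X_e-y\cdot e))^2\leq I-\Pi_n$. The
term with index $y$ in \eqref{flux} is therefore at least the left side
of Lemma~\ref{l5}\,b), with $g=g_j$, evaluated at $\theta^y\omega$. Apply
that lemma, and then the mean ergodic theorem on the boxes
$\Lambda_{e,j}$. We find that \eqref{flux} is bounded below by a random
variable which converges in $L^1(\Omega)$ to
\[
   8\pi\sum_e\int_0^\infty e^{-2t}\,
   \CT\Big(\varepsilon\sum_{j=1}^lg_j(tV_e)^2f(M)\Big)\ud t .
\]
The functions $\varepsilon\sum_jg_j(s)^2$ are bounded by $s_+$, and they
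tend to $s_+$ as $\varepsilon\to0$ and $l\varepsilon\to\infty$. The last
expression then tends to $2\pi\Phi(f)$.
\end{proof}

\subsection{Solutions in a half-space}
Fix $e$ and write again $X=X_e$, $V=V_e$. Let $\CB$ be the von Neumann
algebra of bounded measurable families which satisfy \eqref{cov} for all
$w\perp e$. It carries the usual trace per unit area,
$A\mapsto\EE\sum_{y\in\Z e}\tr A(y,y)$. The associated Hilbert--Schmidt
norm is
\[
   \hs{A}^2=\EE\sum_{y\in\Z e}\|A\iota_y\|_2^2 .
\]
It satisfies $\hs{A^\ast}=\hs{A}$ and
$\hs{CAC'}\leq\|C\|\,\hs{A}\,\|C'\|$.

Divide $\Z^d$ into the slabs $\{(k-1)R<y\cdot e\leq kR\}$, $k\in\Z$. Let
$\CA$ be the corner of $\CB$ acting on slab $0$. The trace restricts to
a finite faithful normal trace $\tau$ on $\CA$, with $\tau(1)=qR$. The
substitution $\omega\mapsto\theta^{Re}\omega$ is an automorphism $\sigma$
of $\CA$ preserving $\tau$. Let $J_k\in\CB$ be the translation from slab
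$0$ to slab $k$. In terms of $u_k=J_k^\ast u$,
\[
   (Mu)_k=a_ku_{k-1}+b_ku_k+a_{k+1}^\ast u_{k+1},
\]
where $a_k=\sigma^{k-1}(a)$ and $b_k=\sigma^{k-1}(b)$ for some
$a,b\in\CA$.

Let $\chi$ be the projection onto the slabs $k\geq1$, and let $M_+$ be
the compression of $M$ to them. Put
\begin{gather*}
   m(z)=J_1^\ast(M_+-z)^{-1}J_1,\qquad G(z)=-(M_+-z)^{-1}J_1a,\\
   Q(z)=G(z)^\ast G(z),\qquad S(z)=(1+Q(z))^{-1}.
\end{gather*}
We extend $G(z)$ by zero to the other slabs. Then
$\chi(M-z)(J_0+G(z))=0$, so $J_0+G(z)$ gives the square summable solution
with prescribed values on slab $0$.

By the spectral theorem $Q(x+i\eta)$ increases as $\eta$ decreases.
Hence $S(x+i\eta)$ decreases strongly to some $S(x)\in\CA$ as
$\eta\to0$. Let $p(x)$ be the projection onto the kernel of $S(x)$, and
let
\[
   \kappa_e(x):=\tau(p(x))=\lim_{k\to\infty}\tau\big((1-S(x))^k\big).
\]
This measurable function counts, per unit area, the boundary data whose
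solutions acquire infinite mass at the real energy $x$.

We recall three facts about $(\CA,\tau)$, see \cite{fuka} and
\cite{dix}. First, $\Delta(A):=\tau(\log|A|)$ satisfies
$\Delta(AA')=\Delta(A)+\Delta(A')$ for invertible $A,A'$, and
$\Delta(e^C)=\Re\tau(C)$. Second, $\tau(\varphi(A))\leq\tau(\varphi(A'))$
if $A\leq A'$ and $\varphi$ is smooth and increasing. Third, invertible
elements are norm dense in $\CA$, since polar decompositions can be
taken with a unitary factor.

\begin{lemma} \label{l7}
For all $\eta>0$,
\begin{gather}
   \int\tau\big(S(x+i\eta)-S(x)\big)\ud x\leq2\pi qR\,\eta, \label{k1}\\
   \int\tau\big(\log(1+|m(x+i\eta)|^2)\big)\ud x\leq2\pi qR . \label{k2}
\end{gather}
\end{lemma}

\begin{proof}
The vector $(M_+-z)^{-1}J_1\psi$ has value $m\psi$ on slab $1$ and solves
the homogeneous equation on the slabs $k\geq2$. Computing its norm gives
\begin{equation} \label{rec}
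   Q=a^\ast m^\ast\,(1+\sigma(Q))\,ma .
\end{equation}
Note that $\Im m\geq\eta(\|M\|+|z|)^{-2}$, so the spectrum of $m$ lies in
the open upper half-plane. Suppose for the moment that $a$ is
invertible. Applying $\Delta$ to \eqref{rec}, we obtain the analogue of
Kotani's identity,
\begin{equation} \label{kid}
   -\tau(\log(1-S(z)))=-2\Delta(a)-2\Re w(z),\qquad
   w(z):=\tau(\log m(z)).
\end{equation}
The function $-\log(1-s)-s$ is increasing on $[0,1)$. So for
$0<\eta'<\eta$,
\[
  0\leq\tau\big(S(x+i\eta)-S(x+i\eta')\big)
  \leq2\Re\big(w(x+i\eta')-w(x+i\eta)\big).
\]
Now $w$ is holomorphic in the upper half-plane and
$w(z)=qR\log(-1/z)+O(1/|z|)$ at infinity. Cauchy's theorem on a
rectangle gives, as $\rho\to\infty$,
\begin{align*}
  \int_{-\rho}^\rho\big(w(x+i\eta')-w(x+i\eta)\big)\ud x
  &=i\int_{\eta'}^\eta\big(w(-\rho+is)-w(\rho+is)\big)\ud s\\
  &\to\pi qR\,(\eta-\eta').
\end{align*}
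Thus $\int\tau(S(x+i\eta)-S(x+i\eta'))\ud x\leq2\pi qR\,\eta$. This
argument used only the block Jacobi form of $M$, and $S(z)$ depends norm
continuously on $a$ for non-real $z$. By Fatou's lemma the inequality
extends to all $a\in\CA$. Letting $\eta'\to0$ proves \eqref{k1}.

For \eqref{k2}, observe that $|1-im|^2=1+2\,\Im m+|m|^2\geq1+|m|^2$. So
the integrand is at most $2\Re\tau(\log(1-im(z)))$. The function
$\tau(\log(1-im(z)))$ is holomorphic in the upper half-plane and equals
$iqR/z+O(|z|^{-2})$ at infinity. Closing the contour by a large
semicircle shows that its real part has integral $\pi qR$ over the line
$\Im z=\eta$.
\end{proof}

The next lemma is the central step. It shows that the solutions of
infinite mass are all accounted for by ballistic motion.

\begin{lemma} \label{l8}
$\displaystyle\int_\R\kappa_e(x)\ud x\leq2\pi\,\CT((V_e)_+)$.
\end{lemma}

\begin{proof}
Fix $\delta,L>0$. Let $\eta<\delta$ and $K=\delta/\eta$. Let $p'\in\CA$
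be the projection onto the kernel of
$\one_{(L,\infty)}(|m|)\,a\,(Q+K)^{-1/2}$. Then
$\tau(1-p')\leq\tau(\one_{(L,\infty)}(|m|))$. Put
\[
   \Theta=G\,(Q+K)^{-1/2}p' ,
\]
so that $\|\Theta\|\leq1$ and $\Theta=\chi\Theta$. Since
$(M-z)G=-J_1a-J_0a^\ast ma$, we have
\begin{equation} \label{src}
   \Theta=(M-z)^{-1}\Psi,\qquad\|\Psi\|^2\leq c_1\eta,
\end{equation}
where $\Psi$ takes values in the slabs $0$ and $1$, and
$c_1=(\|a\|^2+L^2\|a\|^4)/\delta$.

As $K\geq1$, the positive operator $Q(Q+K)^{-1}$ is at least $1-KS(z)$.
Compress this inequality by $p(x)$ and use $S(x)p(x)=0$. It follows that
\[
  \hs{\Theta}^2\geq\tau\big(Q(Q+K)^{-1}\big)-\tau(1-p')
  \geq\kappa_e(x)-K\tau\big(S(z)-S(x)\big)-\tau(1-p').
\]
On the other hand, $U$ is unitary and $\Theta=\chi\Theta$ is a
contraction, so
\[
  \hs{\Theta}^2=\hs{(I-\chi)U^\ast\Theta}^2+\hs{\chi U^\ast\Theta}^2
  \leq\hs{\chi U(I-\chi)}^2+\hs{\chi U^\ast\Theta}^2 .
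\]
By covariance in the direction $e$,
\[
  \hs{\chi U(I-\chi)}^2=4\eta^2\,\EE\|X_+^{1/2}(M-z)^{-1}\iota_0\|_2^2 .
\]
We claim that, for fixed $\delta$ and $L$,
\begin{equation} \label{noret}
   \lim_{\eta\to0}\int\hs{\chi U^\ast\Theta}^2\ud x=0 .
\end{equation}
Given this, Lemmas~\ref{l5}\,c) and \ref{l7} yield
\[
  \int\kappa_e\ud x\leq2\pi\CT(V_+)+2\pi qR\,\delta
  +\frac{2\pi qR}{\log(1+L^2)} ,
\]
and the lemma follows on letting $\delta\to0$ and $L\to\infty$.

To prove \eqref{noret}, let
$g_\varepsilon(s)=\min\{1,s_+/\varepsilon\}$ and
$g=g_\varepsilon(\eta X)$. Let $\chi'$ be the projection onto
$\{0<X<\varepsilon/\eta\}$. Then $0\leq\chi-g\leq\chi'$, and hence
\begin{equation} \label{three}
  \hs{\chi U^\ast\Theta}\leq\hs{\chi'U^\ast\Theta}+\hs{\chi'\Theta}
  +\hs{gU^\ast g\Theta}.
\end{equation}

Let $E_x$ be the spectral projection of $M$ for the interval of centre
$x$ and radius $\eta/\sqrt\varepsilon$. It commutes with $U$. So each of
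the first two terms in \eqref{three} is at most
$\hs{\chi'E_x}+\hs{(I-E_x)\Theta}$. By the spectral theorem and
\eqref{src},
\begin{gather*}
  \int\hs{\chi'E_x}^2\ud x=\frac{2\eta}{\sqrt\varepsilon}\hs{\chi'}^2
  \leq2q\sqrt\varepsilon,\\
  \int\hs{(I-E_x)\Theta}^2\ud x\leq c_1\eta\cdot2qR\cdot
  \frac{2\sqrt\varepsilon}\eta=4c_1qR\sqrt\varepsilon .
\end{gather*}

For the third term, write $g_t=e^{itM/\eta}ge^{-itM/\eta}$. From
\eqref{lap} and its adjoint,
\[
  gU^\ast g(M-z)^{-1}=\frac i\eta\int_\R e^{itx/\eta}e^{-itM/\eta}
  F_\eta(t)\ud t,
\]
where
\[
  F_\eta(t)=e^{-t}g_t\Big(\one_{\{t>0\}}g_t
  -2\int_{(-t)_+}^\infty e^{-2s}g_{t+s}\ud s\Big),
  \qquad\|F_\eta(t)\|\leq2e^{-|t|}.
\]
By \eqref{src} and Plancherel's theorem,
\[
  \int\hs{gU^\ast g\Theta}^2\ud x\leq
  2\pi c_1\sum_y\int_\R\EE\|F_\eta(t)\iota_y\|_2^2\ud t ,
\]
where $y$ runs over the $2R$ sites of $\Z e$ in the slabs $0$ and $1$. By
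Lemma~\ref{l5}\,a), $F_\eta(t)$ converges strongly to the function $F(t)$
of $V$ obtained on replacing each $g_t$ by $g_\varepsilon(tV)$.

If $t<0<t+s$, then $g_\varepsilon(tv)g_\varepsilon((t+s)v)=0$ for all
real $v$. Hence $F(t)=0$ for $t<0$. For $t>0$,
\[
  F(t)=2e^{-t}g_\varepsilon(tV)\int_0^\infty e^{-2s}
  \big(g_\varepsilon(tV)-g_\varepsilon((t+s)V)\big)\ud s,
\]
so $|F(t)|\leq e^{-t}\one_{(0,\varepsilon)}(tV)$. Therefore
\[
  \limsup_{\eta\to0}\int\hs{gU^\ast g\Theta}^2\ud x\leq
  4\pi c_1R\int_0^\infty e^{-2t}\,\CT\big(\one_{(0,\varepsilon)}(tV)\big)\ud t .
\]
All three bounds tend to zero with $\varepsilon$, which proves
\eqref{noret}.
\end{proof}

\subsection{The upper bound}

\begin{lemma} \label{l9}
For $0\leq f\in C_c^\infty(\R)$,
\[
  \limsup_{n\to\infty}\frac1{n^{d-1}\log n}\,\EE\int fD_n\ud x
  \leq\sum_e\int f\kappa_e\ud x .
\]
\end{lemma}

\begin{proof}
Let $K=\log n$. Using $1+s\leq n(1+s/n)$ for the eigenvalues of $Q_n(x)$
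above $K$, we get
\[
  D_n(x)\leq r_n\log(1+K)+N_n(x,K)\log n+\log\det(I+Q_n(x)/n).
\]
Apply Lemma~\ref{l4}\,b) and c) with $H=M_n$ and $B=B_n/\sqrt n$. As
$N=qn^d$, the integral of the last term against $f$ is $O(n^{d-1})$.
Since $N_n\leq r_n$, by Fatou's lemma it suffices to show that
\begin{equation} \label{cnt}
   \limsup_{n\to\infty}\frac{\EE N_n(x,K)}{n^{d-1}}\leq\sum_e\kappa_e(x)
\end{equation}
for almost every $x$. Fix $x$ such that almost surely
$x\notin\spec M_n$ for all $n$. By Fubini's theorem this excludes only a
null set.

For each $e$, the operators $(J_0+G(z))S(z)$ are contractions, because
$S(1+Q)S=S$. Let $F_e\in\CB$ be a weak limit point of them as
$\eta\to0$. Writing $S_e$ for the operator $S(x)$ in direction $e$, we
have
\[
  \|F_e\|\leq1,\qquad\hs{F_e}^2\leq qR,\qquad\chi(M-x)F_e=0,\qquad
  J_0^\ast F_e=S_e .
\]
Translate this construction so that the half-space contains $\Lambda_n$
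and slab $0$ is adjacent to a face of it. Let
$\Gamma_e\subset\partial_n$ be the $Rn^{d-1}$ sites of slab $0$ directly
opposite that face. The sets $\Gamma_e$ are disjoint and cover all but
$o(n^{d-1})$ sites of $\partial_n$. On $\ell^2(\partial_n;\C^q)$ define
\[
  F=\sum_eF_e\one_{\Gamma_e},\qquad Z=\one_{\partial_n}F,\qquad
  Z_0=\sum_e\one_{\Gamma_e}S_e\one_{\Gamma_e}\geq0 .
\]
For any fixed $l$, all but $o(n^{d-1})$ sites of $\Gamma_e$ are at
distance greater than $l$ from $\partial_n\setminus\Gamma_e$. Since
$\hs{F_e}<\infty$, it follows that
\[
  \EE\|Z-Z_0\|_2^2=\sum_e\EE\|\one_{\partial_n\setminus\Gamma_e}F_e
  \one_{\Gamma_e}\|_2^2=o(n^{d-1}).
\]

Every vector in the range of $F$ solves $(M-x)u=0$ exactly on
$\Lambda_n$. So \eqref{poi} gives
$Z^\ast Q_n(x)Z=F^\ast\Pi_nF\leq2d$. If $p_n$ is the spectral projection
of $Q_n(x)$ for $(K,\infty)$, then $\|p_nZ\|^2\leq2d/K$. For $s>0$ let
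$\psi(t)=(1-t/s)_+$. From $1\leq\psi(t)+t/s$ we obtain
\[
  N_n(x,K)=\tr p_n\leq\tr\psi(Z_0)
  +\frac1s\Big(r_n\sqrt{2d/K}+\sqrt{r_n}\,\|Z-Z_0\|_2\Big).
\]
The expectation of the second term is $o(n^{d-1})$. As $\psi$ is convex,
Jensen's inequality in an eigenbasis of each block of $Z_0$ gives
\begin{align*}
  \EE\,\tr\psi(Z_0)&\leq\sum_e\EE\,\tr\big(\one_{\Gamma_e}\psi(S_e)
  \one_{\Gamma_e}\big)+o(n^{d-1})\\
  &=n^{d-1}\sum_e\tau(\psi(S_e))+o(n^{d-1}).
\end{align*}
Finally $\tau(\psi(S_e))\to\kappa_e(x)$ as $s\to0$. This proves
\eqref{cnt}.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
Put
\[
   \rho_n(f)=\frac{W_n(f)}{n^{d-1}\log n}-2\Phi(f).
\]
By Lemma~\ref{l4}\,a), this depends only on the restriction of $f$ to
$[-\|M\|,\|M\|]$. By \eqref{red} and Lemma~\ref{l6},
$\EE(-\rho_n(f))_+\to0$ for every smooth $f\geq0$. Now apply
Lemmas~\ref{l9} and \ref{l8} with a function $0\leq f\leq1$ equal to $1$
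on that interval. We get $\limsup\EE\rho_n(1)\leq0$, and therefore
$\EE|\rho_n(1)|\to0$.

If $f$ is smooth and $0\leq f\leq1$, then
\[
   (\rho_n(f))_+\leq|\rho_n(1)|+(-\rho_n(1-f))_+ ,
\]
so $\EE|\rho_n(f)|\to0$. Linearity and the bound
$|W_n(f)|\leq\|f\|_\infty W_n$ extend this to all continuous $f$. \qed

\subsection{Proof of Theorem~\ref{t2}}
In any dimension, Lemmas~\ref{l6} and \ref{l9} show that
$2\pi\Phi\leq\sum_e\kappa_e\ud x$ as measures. Lemma~\ref{l8} gives the
opposite inequality for the total masses. Hence
\begin{equation} \label{dens}
   \Phi(f)=\frac1{2\pi}\sum_e\int f\kappa_e\ud x .
\end{equation}
For the operator \eqref{schr} we have $\CA=L^\infty(\Omega)$ and $a=1$,
and $\kappa_e(x)$ is the probability of the event $\{S(x)=0\}$. For
almost every $x$, the Herglotz function $m$ almost surely has a finite
non-zero boundary value at $x$. By \eqref{rec} the event is then shift
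invariant, so $\kappa_e(x)\in\{0,1\}$.

For either half-line, $\gamma(z)=-\EE\log|m(z)|$, and
$\gamma(x+i\eta)\to\gamma(x)$ by the Thouless formula, see \cite{si1}.
Letting $\eta\to0$ in \eqref{kid} gives $-\EE\log(1-S(x))=2\gamma(x)$.
Thus $\kappa_e(x)=1$ if and only if $\gamma(x)=0$. Both functions
$\kappa_e$ therefore equal the indicator of $\Sigma_{\mathrm{ac}}$ almost
everywhere. The result follows from \eqref{dens} and Theorem~\ref{t1}.
\qed

\section{Proof of Theorem~\ref{t3}}

Let $E_j=\{x:\nu(x)\geq j\}$, so that $\sum_j|E_j|=\int\nu\ud x$. Up to
unitary equivalence, $M$ is multiplication by $x$ on the orthogonal sum
of the spaces $L^2(E_j)$ and of countably many spaces $L^2(\mu)$, with
$\mu$ finite and singular.

\subsection{The lower bound}
Let $\mathcal{C}u(z)=\frac1{2\pi i}\int\frac{u(t)}{t-z}\ud t$. The
boundary value of $\mathcal{C}u$ from above is the orthogonal projection
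of $u\in L^2(\R)$ onto the Hardy space. For a bounded measurable set $E$,
let $C_E$ be the compression of this projection to $L^2(E)$. Then
$0\leq C_E\leq I$ and
\[
   i[C_E,x]=\frac1{2\pi}\langle\,\cdot\,,\one_E\rangle\one_E .
\]
The next fact belongs to the classical theory of the finite Hilbert
transform, cf.\ \cite{kopi}. We include its short proof.

\begin{lemma} \label{l10}
For continuous $\varphi$,
$\langle\varphi(C_E)\one_E,\one_E\rangle=|E|\int_0^1\varphi(s)\ud s$.
\end{lemma}

\begin{proof}
Let $w>1$, $\beta=\log\frac w{w-1}$ and
$F=\exp(\beta\,\mathcal{C}\one_E)-1$. Since
$|\Re\mathcal{C}\one_E|\leq1/2$, the function $F$ is bounded. It is
$O(1/|z|)$ at infinity, so it lies in the Hardy space of both
half-planes. Hence $F=\mathcal{C}u$, where $u=F_+-F_-$ is its jump
across $\R$.

From $1+F_+=e^{\beta\one_E}(1+F_-)$ we find $wu=(1+F_+)\one_E$. That is,
$(w-C_E)u=\one_E$. Comparing the coefficients of $1/z$ in
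$F=\mathcal{C}u$ gives
\[
  \langle(w-C_E)^{-1}\one_E,\one_E\rangle=\int u\ud x=\beta|E|
  =|E|\int_0^1\frac{\mathrm ds}{w-s}.
\]
This determines the spectral measure.
\end{proof}

Fix $k$. Let $C$ act as $C_{E_j}$ on $L^2(E_j)$ for $j\leq k$, and as
zero on the other summands. Put $C_n=\Pi_nC|\CL_n$ and
$C_n'=(I-\Pi_n)C|\CL_n$. Then $(C_n')^\ast C_n'\leq C_n-C_n^2$ and
\[
  \Pi_n\,i[C,M]\,|\CL_n=i[C_n,M_n]
  +i\big((C_n')^\ast B_n-B_n^\ast C_n'\big).
\]
Let $\varphi$ be continuous on $[0,1]$, with
$0\leq\varphi(s)\leq(s(1-s))^{-1/2}$. Then $\|C_n'\varphi(C_n)\|\leq1$.
Multiply the last identity by $\varphi(C_n)$ and take the trace. The term
containing $[C_n,M_n]$ vanishes, so by Lemma~\ref{l4}\,b),
\[
  \tr\big(\varphi(C_n)\Pi_n\,i[C,M]\,\Pi_n\big)\leq2\|B_n\|_1\leq W_n .
\]
Here $[C,M]$ has finite rank and $\varphi(C_n)\Pi_n\to\varphi(C)$
strongly. Lemma~\ref{l10} yields
\[
   \liminf_{n\to\infty}W_n\geq\frac1{2\pi}\sum_{j\leq k}|E_j|
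   \int_0^1\varphi(s)\ud s .
\]
The supremum of the last integral over admissible $\varphi$ is $\pi$.
Letting $k\to\infty$ proves the inequality.

\subsection{Optimal trial spaces}
The total length is additive over orthogonal sums of trial spaces lying
in different reducing subspaces. By a diagonal argument it is enough to
treat one summand at a time.

Let $\mu$ be singular. Choose finitely many disjoint intervals, of total
length less than $1/n$, whose complement has $\mu$-measure less than
$1/n$. Let $\CL_n$ be spanned by their indicator functions. Then
$\Pi_nu\to u$ for continuous $u$, so $\Pi_n\to I$ strongly. Each interval
of positive $\mu$-measure contributes one conjugate pair. Its imaginary
part is the standard deviation of $x$ on that interval, so
$W_n\leq2/n$.

For $L^2(E)$ we use the function
\[
  \phi(x)=\frac1{2\pi}\int_{-2\pi}^{2\pi}\cos(k/4)\,e^{ikx}\ud k
  =\frac{4\cos2\pi x}{\pi(1-16x^2)} .
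\]
The $2\pi$-periodization of $|\widehat\phi|^2$ is $1$. So for $\ell>0$ the
functions $\phi_j(x)=\ell^{-1/2}\phi(x/\ell-j)$, $j\in\Z$, are
orthonormal in $L^2(\R)$. Plancherel's theorem gives
\begin{equation} \label{quart}
   \|(x-j\ell)\phi_j\|=\ell/4 .
\end{equation}
If $\widehat u$ is supported in $|k|<\pi/\ell$, then
$\sum_j|\langle u,\phi_j\rangle|^2
=\frac1{2\pi}\int|\widehat u|^2\cos^2(\ell k/4)\ud k$. Hence the
projection onto the closed span of the $\phi_j$ tends strongly to $I$ as
$\ell\to0$.

Let $c_0=\sup_x\sum_j|\phi(x-j)|$, fix $0<\delta<1/c_0$, and put
\[
  \CJ=\Big\{j:\ \frac1\ell\int_{\R\setminus E}|\phi(x/\ell-j)|\ud x
  \leq\delta\Big\},\qquad
  \CL=\mathrm{span}\{\one_E\phi_j:j\in\CJ\}.
\]
By the Schur test, the Gram matrix of the functions
$\one_{\R\setminus E}\phi_j$, $j\in\CJ$, has norm at most $c_0\delta$.
The Gram matrix of the functions spanning $\CL$ is therefore at least
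$1-c_0\delta$. In particular $N=\dim\CL$ satisfies
\[
  (1-c_0\delta)N\ell\leq\int_E\sum_{j\in\Z}|\phi(x/\ell-j)|^2\ud x
  =|E|+o(1),\qquad\ell\to0,
\]
because $\sum_j|\phi(\cdot-j)|^2$ is bounded and periodic with mean $1$.
Let $B$ be the operator $(I-\Pi)M|\CL$, where $\Pi$ projects onto $\CL$.
By \eqref{quart}, $\|B\|_2^2\leq N\ell^2/(16(1-c_0\delta))$. By
Lemma~\ref{l4}\,b), the total length of the enclosures is at most
\[
   2\sqrt N\,\|B\|_2\leq\frac{|E|+o(1)}{2(1-c_0\delta)^{3/2}} .
\]

It remains to check that $\Pi\to I$ on $L^2(E)$ as $\ell\to0$. For
bounded $u\in L^2(E)$,
\[
  \sum_{j\notin\CJ}|\langle u,\phi_j\rangle|^2\leq\|u\|_\infty^2
  \|\phi\|_{L^1}\int_E\sum_{j\notin\CJ}|\phi(x/\ell-j)|\ud x .
\]
If $x$ is a density point of $E$, all $j$ within any fixed distance of
$x/\ell$ belong to $\CJ$ for small $\ell$. So the integrand tends to
zero almost everywhere, and it is bounded by $c_0$. Hence
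$\sum_{j\in\CJ}\langle u,\phi_j\rangle\one_E\phi_j\to u$. Letting
$\delta\to0$ sufficiently slowly as $\ell\to0$ completes the proof. \qed

\section{The essential spectrum}

In the setting of Theorem~\ref{t1}, the enclosures whose lengths we have
computed do approach the whole spectrum. Take the cubes centred as
nearly as possible at the origin. Almost surely
$n^{-d}\,\tr h(M_n)\to\CT(h(M))$ for all continuous $h$, and the support
of this limiting measure is $\spec M$, see \cite{pafi}. By
Lemma~\ref{l4}\,a),
\[
  \frac1{n^d}\sum_jh(\Re z_j)\to\CT(h(M))\quad(h\in C_c^2(\R)),\qquad
  \frac1{n^d}\sum_j(\Im z_j)^2=O(1/n).
\]
Thus, almost surely, every complex neighbourhood of a point of $\spec M$
eventually contains a positive proportion of $\spec P_n$. For this class
the question in \cite[Section~6]{bou2} has an affirmative answer.
Theorem~\ref{t1} shows that the expected mean distance from $\spec P_n$
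to $\R$ is always $O(n^{-1}\log n)$, and that this order is attained
precisely when some $V_i\neq0$.

Several questions remain. We have proved convergence in mean, and make no
claim about almost sure convergence or about the height of individual
points $z_j$. When all the velocities vanish, Theorem~\ref{t1} gives only
$\EE W_n=o(n^{d-1}\log n)$, and it would be useful to know when
$\EE W_n=O(n^{d-1})$. Finally, the proof uses boundedness and finite
range. The corresponding law for differential operators, with finite
element or Hermite trial spaces, is not covered by it.

\end{document}
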